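\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\L}{\mathbb L}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inpro}[2]{\langle#1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Exact Conditions for Local Asymptotic Normality in Shape and Periodicity of a Signal in the Drift of a Diffusion}
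\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe a multidimensional diffusion on $[0,n]$ whose drift contains a square integrable periodic signal with unknown periodicity $T$ and unknown shape parameter $\theta$. In the ergodic case, with continuous volatility and a regular shape parameter, we show that Local Asymptotic Normality (LAN) in $(\theta,T)$ holds for some norming if and only if $\sum_{|k|\le x}k^2|c_k|^2$ varies slowly in $x$, where the $c_k$ are the Fourier coefficients of the signal. The known rates $n^{-1/2}$ and $n^{-3/2}$ occur exactly when this sum is bounded. We also determine all signals for which the periodicity has any local limit, and we identify the limit as a fractional Brownian one. Finally, for a class of diffusions that need not be recurrent, the score for the periodicity remains asymptotically mixed normal, although the score for the shape in general does not.
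\end{abstract}

{\small\textbf{Keywords:} local asymptotic normality, periodic diffusion, regular variation, fractional Brownian motion, mixed normality}

\section{Introduction}

This article deals with the $\R^N$-valued diffusion
\begin{equation}\label{sde}
 d\xi_t=[S_{(\theta,T)}(t)+b(\xi_t)]dt+\sigma(\xi_t)dW_t,\qquad S_{(\theta,T)}(t)=S_\theta(t/T),
\end{equation}
driven by an $N$-dimensional Brownian motion $W$. The coefficients $b$ and $\sigma$ are known, and $S_\theta$ is $1$-periodic. The shape parameter $\theta\in\R^d$ and the periodicity $T$ are to be inferred from the path on $[0,n]$. We ask when this experiment is LAN, and what takes the place of LAN when it is not.

For a smooth signal of known shape in white noise, LAN for $T$ at rate $n^{-3/2}$ goes back to Ibragimov and Khasminskii (\cite{IK}). Unknown shapes in white noise were treated by Golubev (\cite{Gol}) and Castillo (\cite{Cas}). Recently Serra (\cite[Proposition 5]{Serra}) gave the joint expansion in that model for shapes with one square integrable derivative. For ergodic diffusions, H\"opfner and Kutoyants proved LAN in $\theta$ for known $T$ (\cite{HK1}) and in $T$ for known $\theta$ (\cite{HK3} for $C^2$-signals, \cite{HK4} for $C^1$-signals). In \cite{HK3} they also found a Brownian limit at rate $n^{-2}$ for a known signal with jumps. Holbach proved joint LAN, first for $N=1$ (\cite[Theorem 2.3]{Ho1}) and then for general $N$ (\cite[Theorem 2.3]{Ho2}). Both of his theorems require a $C^2$-signal, continuous differentiability in the parameters, a H\"older condition linking $\theta$ and $T$, a linear independence condition, uniform ellipticity and positive Harris recurrence.

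We improve on these theorems in three steps. Theorem \ref{LAN} obtains their conclusion from the mere existence of first derivatives in $\L^2$ at the true parameter, with a moment condition in place of uniform ellipticity. Theorem \ref{class}, our main result, covers all square integrable signals and all normings. It gives a necessary and sufficient condition for LAN and classifies the other local limits. Theorem \ref{nonerg} dispenses with recurrence. The limits in Theorem \ref{class} are familiar from location problems with cusps (\cite{IK}, \cite{Pflug}, \cite{CDK}), logarithmic corrections to LAN rates appear in the `almost smooth' case of \cite{IK}, and the scale invariance of local limits is a general principle (\cite{Str}). What we add is the exact characterization for the model \eqref{sde}.

\section{Precise Hypotheses and Results}

Let $\Theta\subset\R^d$ be open. Let $b\colon\R^N\to\R^N$ and $\sigma\colon\R^N\to\R^{N\times N}$ be measurable. We write $\L^2$ for the space of $1$-periodic functions $\gamma\colon\R\to\R^N$ with $\norm\gamma^2:=\int_0^1\abs{\gamma}^2<\infty$, and $\tau_a\gamma:=\gamma(\cdot+a)$. Throughout, $S_\theta\in\L^2$ for all $\theta\in\Theta$. Our standing hypothesis is:
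\begin{itemize}
\item[(H1)] For all parameters, initial times and initial points, \eqref{sde} has a non-exploding weak solution which is unique in law. The matrix $q:=(\sigma\sigma^\top)^{-1}$ exists everywhere and is locally bounded.
\end{itemize}
Let $\P^{(\theta,T)}$ be the law of the solution with a fixed starting point $\xi_0$, let $\eta$ be the canonical process, and let $(\cF_t)$ be its right-continuous filtration. We fix $(\theta,T)$ and abbreviate
\[
 \P:=\P^{(\theta,T)},\qquad f:=S_\theta .
\]
From now on $W$ is the Brownian motion that drives $\eta$ under $\P$. For square integrable $\phi,\psi\colon[0,n]\to\R^N$ put $\norm\phi_n^2:=\int_0^n\abs\phi^2$ and
\[
 M_n(\phi):=\int_0^n\big(\sigma^{-1}(\eta_s)\phi(s)\big)^\top dW_s,\qquad I_n(\phi,\psi):=\int_0^n\phi(s)^\top q(\eta_s)\psi(s)\,ds,
\]
as well as $I_n(\phi):=I_n(\phi,\phi)$. The last quantity is finite for every continuous path. Hence the laws are locally equivalent, and Girsanov's formula (\cite[Section III.5]{JS}) reads
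\begin{equation}\label{llr}
 \Lambda_n^{(\tilde\theta,\tilde T)}:=\log\frac{d\P^{(\tilde\theta,\tilde T)}|_{\cF_n}}{d\P|_{\cF_n}}=M_n(D)-\frac12I_n(D),\qquad D=S_{(\tilde\theta,\tilde T)}-S_{(\theta,T)}.
\end{equation}
Local parameters are written as column vectors $z=(g,h)\in\R^d\times\R$. Given invertible matrices $\delta_n\to0$, we speak of \emph{LAN with norming $\delta_n$} if there are a positive definite matrix $F$ and $\cF_n$-measurable vectors $\Delta_n$ such that, for all bounded sequences $(z_n)$,
\begin{equation}\label{lan}
 \Lambda_n^{(\theta,T)+\delta_nz_n}=z_n^\top\Delta_n-\frac12z_n^\top Fz_n+o_\P(1),\qquad \cL(\Delta_n|\P)\to\cN(0,F).
\end{equation}

There are two conditions on the signal. Both concern only the fixed value $\theta$.
\begin{itemize}
\item[(S1)] There is a matrix function $\dot S$ with columns $\dot S_1,\ldots,\dot S_d\in\L^2$ such that $\|S_{\theta+g}-S_\theta-\dot Sg\|=o(\abs g)$ as $g\to0$.
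\item[(S2)] $f$ has an absolutely continuous version with $f'\in\L^2$.
\end{itemize}
With the Fourier coefficients $c_k:=\int_0^1f(u)e^{-2\pi iku}du$, condition (S2) says that
\[
 V(x):=\sum_{\abs k\le x}k^2\abs{c_k}^2
\]
is bounded. Under (S1) and (S2) we define the $N\times(d+1)$-matrix function
\[
 u_n(s):=n^{-1/2}\Big(\dot S(s/T),\ -\frac{s}{nT^2}f'(s/T)\Big)1_{[0,n]}(s),
\]
the score and the observed information
\begin{equation}\label{score}
 \Delta_n:=\int_0^n\big(\sigma^{-1}(\eta_s)u_n(s)\big)^\top dW_s,\qquad F_n:=\int_0^nu_n(s)^\top q(\eta_s)u_n(s)\,ds .
\end{equation}
The classical norming is $\delta_n^\circ:=\diag(n^{-1/2},\ldots,n^{-1/2},n^{-3/2})$.

Let $(P_{s,t})$ be the transition kernels under $\P$. The grid chain $(\eta_{kT})_{k\in\N_0}$ has the kernel $P:=P_{0,T}$. Our first two theorems use the following hypotheses.
\begin{itemize}
\item[(H2)] The grid chain is positive Harris recurrent, with invariant probability $\mu$.
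\item[(H3)] The variables $q(\eta_s)$, $0\le s\le T$, are uniformly integrable under the law $\P_\mu$ of the solution with parameter $(\theta,T)$ and initial distribution $\mu$.
\end{itemize}
Then $w(u):=\E_\mu[q(\eta_{uT})]$ is bounded, $1$-periodic and positive definite at every $u$. We set $\inpro\gamma{\tilde\gamma}_w:=\int_0^1\gamma^\top w\,\tilde\gamma\,du$, with norm $\norm\cdot_w$, and $G:=(\inpro{\dot S_i}{\dot S_j}_w)_{i,j\le d}$. Under (S2) we also set
\begin{equation}\label{fisher}
 F:=\begin{pmatrix}G&-\frac1{2T^2}\big(\inpro{\dot S_i}{f'}_w\big)_{i\le d}\\[1mm] -\frac1{2T^2}\big(\inpro{\dot S_i}{f'}_w\big)_{i\le d}^\top&\frac1{3T^4}\norm{f'}_w^2\end{pmatrix}.
\end{equation}
In the third theorem, (H2) and (H3) are replaced by:
\begin{itemize}
\item[(H4)] $\sigma$ is bounded and Lipschitz, and $q$ is bounded. We have $b=b_0+b_1$ with $b_0$ bounded and $b_1$ Lipschitz, and $t^{-1/2}b(\eta_t)\to0$ in $\P$-probability as $t\to\infty$.
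\end{itemize}

\begin{remark}
1.) (H3) is trivial under uniform ellipticity. It also holds if $q$ grows polynomially and $\sup_{s\le T}\E_\mu\abs{\eta_s}^p<\infty$ for all $p$. For $N=1$, $b(x)=-x$ and bounded $f$, it therefore allows $\sigma(x)=(1+x^2)^{-r}$ with any $r>0$.

2.) The last requirement in (H4) holds if the laws of the $\eta_t$ are tight. It also holds for every bounded $b$, whether the process is positive recurrent, null recurrent or transient.
\end{remark}

\begin{thm}[Local asymptotic normality]\label{LAN}
Assume (H1) - (H3), (S1) and (S2). Then \eqref{lan} holds with $\delta_n=\delta_n^\circ$, the score \eqref{score} and the matrix \eqref{fisher}. This matrix is positive definite if and only if $\dot S_1,\ldots,\dot S_d$ are linearly independent and $f$ is not constant.
\end{thm}

Now we drop (S2). We call a positive sequence $\rho_n\to0$ a \emph{local scale} for the periodicity if there are probability measures $\nu_h$ on $\R$, not all concentrated at $0$, such that
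\[
 \cL\big(\Lambda_n^{(\theta,T+h_n\rho_n)}\,\big|\,\P\big)\to\nu_h\qquad\text{whenever }h_n\to h\in\R .
\]
No particular form of the limit is prescribed. Put
\[
 \omega(a):=\norm{\tau_af-f}_w^2,\qquad a\ge0 .
\]
Recall that $\omega$ is regularly varying at $0$ with index $\alpha$ if $\omega(\lambda a)/\omega(a)\to\lambda^\alpha$ as $a\downarrow0$ for all $\lambda>0$, and that $V$ is slowly varying if $V(\lambda x)/V(x)\to1$ as $x\to\infty$ for all $\lambda>0$.

\begin{thm}[Characterization of LAN and of all local limits]\label{class}
Assume (H1) - (H3) and (S1). Let $\sigma$ be continuous and let $f\in\L^2$ be non-constant.
\begin{itemize}
\item[(a)] A local scale exists if and only if $\omega$ is regularly varying at $0$ with some index $2H>0$. In this case $H\le1$, and $\rho_n$ is a local scale if and only if $n\rho_n\to0$ and $n\omega(n\rho_n)$ has a limit in $(0,\infty)$.
\item[(b)] Suppose that a local scale exists and that (S2) fails. Choose positive $\eps_n\to0$ with $n\omega(\eps_n)\to1$, and put
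\[
 \delta_n^*:=\diag(n^{-1/2},\ldots,n^{-1/2},\eps_n/n),\qquad\kappa^2:=\frac1{(2H+1)T^{4H}}.
\]
Then, under $\P$ and jointly for any finite number of convergent sequences $z_n\to(g,h)$,
\[
 \Lambda_n^{(\theta,T)+\delta_n^*z_n}\xrightarrow{\ \cL\ }g^\top Z-\frac12g^\top Gg+\kappa B^H(h)-\frac{\kappa^2}2\abs h^{2H}.
\]
Here $Z\sim\cN(0,G)$, and $B^H$ is an independent two-sided standard fractional Brownian motion with Hurst index $H$ (for $H=1$, $B^1(h)=hB^1(1)$).
\item[(c)] Let $\dot S_1,\ldots,\dot S_d$ be linearly independent. Then LAN holds with some norming if and only if $V$ is slowly varying. It holds with norming $\delta_n^\circ$ if and only if $V$ is bounded. If $V$ is slowly varying and unbounded, it holds with norming $\delta_n^*$ and Fisher Information $\diag\big(G,1/(3T^4)\big)$.
\end{itemize}
\end{thm}

Note that the criterion in (c) does not involve $b$, $\sigma$ or $T$.

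\begin{thm}[Without recurrence]\label{nonerg}
Assume (H1), (S1) and (S2).
\begin{itemize}
\item[(a)] If $q$ is bounded, then $(\Delta_n,F_n)$ is tight under $\P$, and for all bounded sequences $(z_n)$
\[
 \Lambda_n^{(\theta,T)+\delta_n^\circ z_n}=z_n^\top\Delta_n-\frac12z_n^\top F_nz_n+o_\P(1).
\]
\item[(b)] Assume (H4). Let $(\Delta_\infty,F_\infty)$ be the limit in law of $(\Delta_n,F_n)$ along some subsequence, and let $L(z):=\exp(z^\top\Delta_\infty-\frac12z^\top F_\infty z)$. Then
\begin{equation}\label{anc}
 \E[L(g,h)\,|\,F_\infty]=\E[L(g,0)\,|\,F_\infty]\qquad\text{for all }(g,h).
\end{equation}
In particular, given $F_\infty$, the last component of $\Delta_\infty$ has the law $\cN(0,F_\infty^{d+1,d+1})$. If $f$ is not constant, then along the full sequence
\[
 \cL\Big(\Delta_n^{d+1}\Big/\sqrt{F_n^{d+1,d+1}}\ \Big|\ \P\Big)\to\cN(0,1).
\]
\end{itemize}
\end{thm}

By Le Cam's Third Lemma, \eqref{anc} means that the limit law of the whole information matrix under the alternative $(g,h)$ does not depend on $h$. For known shape, the experiment is thus locally asymptotically mixed normal (LAMN) along every subsequence on which the information converges in law. This link between mixed normality and the law of the information is well known, see \cite{Jeg}. Example \ref{counter} shows that the corresponding statement for the shape is false.

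\medskip
\textbf{Notational Convention:} $C$ is a finite constant that does not depend on $n$ and may change from line to line. The total variation norm $\norm\cdot_{TV}$ is the supremum over test functions bounded by $1$. For $\gamma\in\L^2$ we put
\[
 m_\gamma(r):=\sup_{\abs a\le r}\norm{\tau_a\gamma-\gamma}^2,\qquad m:=m_f .
\]
Then $m_\gamma(0+)=0$, and the triangle inequality gives $m_\gamma(\lambda r)\le(1+\lambda)^2m_\gamma(r)$.

\medskip
The signal differences in \eqref{llr} are not periodic, but they change little from one period to the next. To express this, let $J_k:=[kT,(k+1)T)\cap[0,n]$. We say that functions $\phi_n\colon[0,n]\to\R^N$ have the \emph{profile} $(\Phi_n)$ if the $\Phi_n\colon[0,1]\to\L^2$ are continuous maps with
\[
 \sup_{n,t}\norm{\Phi_n(t)}<\infty,\qquad\sup_{\abs{t-t'}\le T/n}\norm{\Phi_n(t)-\Phi_n(t')}\to0
\]
and
\[
 \sum_{0\le k\le n/T}\int_{J_k}\abs{\phi_n(s)-n^{-1/2}\Phi_n(kT/n)(s/T)}^2ds\to0 .
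\]
This relation is linear, and having the profile $0$ means $\norm{\phi_n}_n\to0$. The next lemma takes the place of the law of large numbers \cite[Lemma 2.2]{HK3}. It allows the functions $\Phi_n(t)$ to concentrate on shrinking sets or to oscillate faster and faster, as they do for rough signals.

\begin{lem}\label{average}
Assume (H1) - (H3). The laws of $\eta_s$, $s\ge0$, under $\P$ are tight. If $(\phi_n)$ has the profile $(\Phi_n)$, then
\[
 I_n(\phi_n)=\int_0^1\norm{\Phi_n(t)}_w^2dt+o_\P(1).
\]
If the integral converges to some $c\ge0$, then $\cL(M_n(\phi_n)|\P)\to\cN(0,c)$.
\end{lem}

\begin{proof}
1.) For a positive Harris chain, periodic or not, we have
\[
 r_l(x):=\Big\|\frac1l\sum_{k=0}^{l-1}P^k(x,\cdot)-\mu\Big\|_{TV}\xrightarrow{l\to\infty}0\qquad\text{for every }x
\]
by \cite[Theorem 13.3.4]{MT}. Given $\eps>0$, there is therefore a $k_0$ such that the $\mu$-singular part of $P^{k_0}(\xi_0,\cdot)$ has mass less than $\eps$. Truncating the density of the remaining part, we get $P^{k_0}(\xi_0,\cdot)\le C_\eps\mu+\mu'$ with a measure $\mu'$ of mass at most $2\eps$. The Markov property yields
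\begin{equation}\label{transfer}
 \P(A)\le C_\eps\P_\mu(A)+2\eps\qquad\text{for all }A\in\sigma(\eta_s\,|\,s\ge k_0T).
\end{equation}
Since the paths are continuous and $\P_\mu$ is invariant under the time shift by $T$, tightness follows.

2.) Fix indices $i,j$ and let $Y_s:=q^{ij}(\eta_s)-\E_\mu[q^{ij}(\eta_s)]$. We claim that
\begin{equation}\label{ulln}
 e_p:=\sup_{s\ge0}\E_\mu\Big|\frac1p\sum_{k=0}^{p-1}Y_{s+kT}\Big|\xrightarrow{p\to\infty}0 .
\end{equation}
It suffices to consider $s\in[0,T)$. By (H3), truncating $q^{ij}$ at a high level $K$ changes the expectation by an amount that is small uniformly in $s$ and $p$. So we may assume $\abs{q^{ij}}\le K$. Then
\[
 \Big|\E_\mu\Big[\sum_{k=1}^lY_{s+kT}\,\Big|\,\eta_r,\,r\le T\Big]\Big|=\Big|\sum_{k=0}^{l-1}\big(P^k(\eta_T,\cdot)-\mu\big)(P_{0,s}q^{ij})\Big|\le Kl\,r_l(\eta_T).
\]
By stationarity, the second moment of the average in \eqref{ulln} is at most $4K^2p^{-1}+4K^2p^{-2}\sum_{l<p}l\,\mu(r_l)$. This bound is free of $s$ and tends to $0$.

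3.) Extend $\phi_n$ by zero to $\R$. By the definition of a profile, $\phi_n$ is bounded in $L^2(\R)$, and $\phi_n(\cdot-T)-\phi_n\to0$ in $L^2(\R)$. Indeed, for the approximating function, each of the $O(n)$ interior periods contributes $o(1/n)$ uniformly to the squared norm of this difference, and the two ends contribute $O(1/n)$. Hence $a_n:=\phi_n^i\phi_n^j$ is bounded in $L^1(\R)$, and $\norm{a_n(\cdot-kT)-a_n}_{L^1}\to0$ for each fixed $k$. Replacing $a_n$ by the average of its first $p$ shifts gives
\[
 \E_\mu\Big|\int_0^\infty a_n(s)Y_s\,ds\Big|\le C\max_{0\le k<p}\norm{a_n(\cdot-kT)-a_n}_{L^1}+\norm{a_n}_{L^1}e_p .
\]
Letting first $n$ and then $p$ tend to infinity, we see that the integral tends to $0$ in $\P_\mu$-probability. Its part over $[0,k_0T]$ tends to $0$ for every path, because $Y$ is pathwise bounded there and $\int_0^{k_0T}\abs{a_n}\le\norm{a_n(\cdot-k_0T)-a_n}_{L^1}$. We apply \eqref{transfer} to the other part. As $\eps$ was arbitrary, the integral tends to $0$ in $\P$-probability. Summing over $i,j$ and using that $w$ is bounded, we get
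\[
 I_n(\phi_n)=\int_0^n\phi_n(s)^\top w(s/T)\phi_n(s)\,ds+o_\P(1)=\frac Tn\sum_{0\le k\le n/T}\norm{\Phi_n(kT/n)}_w^2+o_\P(1).
\]
This Riemann sum differs from $\int_0^1\norm{\Phi_n(t)}_w^2dt$ by $o(1)$.

4.) By the Dambis-Dubins-Schwarz Theorem, $M_n(\phi_n)=B_n(I_n(\phi_n))$ for Brownian motions $B_n$. If $I_n(\phi_n)\to c$ in probability, this equals $B_n(c)+o_\P(1)$.
\end{proof}

The following deterministic lemma compares a change of periodicity with a slowly growing shift, from above and from below. It needs no smoothness of $f$.

\begin{lem}\label{dilation}
(a) Assume (S1), and let positive numbers $\eps_n\to0$ satisfy
\begin{equation}\label{R}
 \sup_n n\,m(\eps_n)<\infty,\qquad n\,m(\lambda_n\eps_n)\to0\quad\text{whenever }0\le\lambda_n\to0 .
\end{equation}
Let $(g_n,h_n)\to(g,h)$, $\theta_n:=\theta+n^{-1/2}g_n$ and $T_n:=T+h_n\eps_n/n$. Then $D_n:=S_{(\theta_n,T_n)}-S_{(\theta,T)}$ has the profile $\dot Sg+\Psi_n^h$, where
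\[
 \Psi_n^h(t):=\sqrt n\,\big(\tau_{-ht\eps_n/T^2}f-f\big).
\]
(b) For $0<r\le T/2$ and $n\ge2T$ we have, with $C$ depending only on $T$,
\[
 n\,m(nr)\le C\sup_{T-r\le\tilde T\le T}\big\|f(\cdot/\tilde T)-f(\cdot/T)\big\|_n^2 .
\]
\end{lem}

\begin{proof}
1.) Let $\alpha,\beta$ be affine functions with slopes in $[1/(2T),2/T]$, and suppose $\abs{\alpha-\beta}\le r$ on an interval $J$ of length at most $T$. We claim that for all $\gamma\in\L^2$
\begin{equation}\label{affine}
 \int_J\abs{\gamma(\alpha(s))-\gamma(\beta(s))}^2ds\le C\,m_\gamma(r).
\end{equation}
For $r>0$, insert $\gamma(y)$ between the two terms and average over $y\in[\alpha(s),\alpha(s)+r]$. This bounds the integrand by
\[
 \frac2r\int_{-2r}^{2r}\Big(\abs{(\tau_a\gamma-\gamma)(\alpha(s))}^2+\abs{(\tau_a\gamma-\gamma)(\beta(s))}^2\Big)da .
\]
For fixed $a$, each of the two summands has an integral over $J$ of at most $4Tm_\gamma(2r)$. This proves \eqref{affine}.

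2.) We prove (a). By \eqref{R}, the maps $\Psi_n^h$ have the boundedness and equicontinuity required of a profile. We have $s/T_n=s/T+v_n\eps_ns/n$ with $v_n:=-h_n/(TT_n)\to v:=-h/T^2$. On $J_k$, this function differs from $s/T+v\eps_nkT/n$ by at most $\lambda_n\eps_n$, where $\lambda_n:=\abs{v_n-v}+\abs vT/n\to0$. By \eqref{affine} and \eqref{R},
\[
 \sum_k\int_{J_k}\abs{f(s/T_n)-f(s/T+v\eps_nkT/n)}^2ds\le Cn\,m(\lambda_n\eps_n)\to0 .
\]
Thus $f(\cdot/T_n)-f(\cdot/T)$ has the profile $\Psi_n^h$. The rest of $D_n$ is $(S_{\theta_n}-f)(\cdot/T_n)$. With $\gamma:=\dot Sg$, condition (S1) and \eqref{affine} give
\[
 \big\|(S_{\theta_n}-f)(\cdot/T_n)-n^{-1/2}\gamma(\cdot/T)\big\|_n^2\le C\big\|\sqrt n(S_{\theta_n}-f)-\gamma\big\|^2+C\,m_\gamma(\abs{v_n}\eps_n)\to0 .
\]

3.) We prove (b). Put $y_0:=r/T^2$ and $R:=ny_0/2$. For $y\in[0,y_0]$, the number $\tilde T$ with $1/\tilde T=1/T+y$ lies in $[T-r,T]$. Averaging over $y$ and substituting $a=ys$, we bound the supremum from below by
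\begin{align*}
 \frac1{y_0}\int_0^{y_0}\!\!\int_{n/2}^n\abs{f(s/T+ys)-f(s/T)}^2ds\,dy&\ge\frac1{2R}\int_0^R\!\!\int_{n/2}^n\abs{(\tau_af-f)(s/T)}^2ds\,da\\
 &\ge\frac n{8R}\int_0^R\norm{\tau_af-f}^2da .
\end{align*}
For $a'\in[0,R]$ we have $\norm{\tau_{a'}f-f}^2\le2\norm{\tau_af-f}^2+2\|\tau_{\abs{a-a'}}f-f\|^2$. Averaging over $a\in[0,R]$ yields $m(R)\le6R^{-1}\int_0^R\norm{\tau_af-f}^2da$. Finally, $m(nr)\le(1+2T^2)^2m(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LAN}]
1.) By a subsequence argument we may assume $z_n\to z=(g,h)$. Under (S2) we have $\tau_af-f=\int_0^a\tau_yf'dy$, so that
\[
 m(r)\le r^2\norm{f'}^2,\qquad\norm{\tau_af-f-af'}=o(\abs a).
\]
Hence $\eps_n=n^{-1/2}$ satisfies \eqref{R}, and $\Psi_n^h(t)\to-htT^{-2}f'$ in $\L^2$, uniformly in $t$. By Lemma \ref{dilation}(a), $D_n$ has the profile
\[
 \Phi^z(t):=\dot Sg-htT^{-2}f' .
\]
The functions $u_nz_n$ have the same profile, since $\abs{s/n-kT/n}\le T/n$ on $J_k$. So $R_n:=D_n-u_nz_n$ satisfies $\norm{R_n}_n\to0$, and \eqref{llr} becomes
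\begin{equation}\label{split}
 \Lambda_n^{(\theta,T)+\delta_n^\circ z_n}=z_n^\top\Delta_n-\frac12z_n^\top F_nz_n+M_n(R_n)-\frac12I_n(R_n)-I_n(R_n,u_nz_n).
\end{equation}
This step has not used (H2) or (H3).

2.) For every $z$, integration in $t$ gives $\int_0^1\norm{\Phi^z(t)}_w^2dt=z^\top Fz$. Lemma \ref{average}, applied to $u_nz$, therefore shows that $F_n\to F$ in probability and $\cL(\Delta_n|\P)\to\cN(0,F)$. Applied to $R_n$, it shows that $M_n(R_n)$ and $I_n(R_n)$ vanish in probability. So does the last term of \eqref{split}, by Cauchy-Schwarz.

3.) We have $z^\top Fz=0$ if and only if $\Phi^z(t)=0$ for all $t$, that is, if and only if $\dot Sg=0$ and $hf'=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
1.) Since $q$ is continuous, (H3) makes $w$ continuous. Hence $\norm\cdot_w$ and $\norm\cdot$ are equivalent, and $\norm{\tau_a\gamma}_w^2=(1+o(1))\norm\gamma_w^2$ as $a\to0$, uniformly in $\gamma$. In particular,
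\begin{equation}\label{incr}
 \norm{\tau_af-\tau_{a'}f}_w^2=(1+o(1))\,\omega(\abs{a-a'})\qquad\text{as }a,a'\to0 .
\end{equation}
The function $\omega$ is continuous, and it is positive for small $a>0$ because $f$ is not constant. Parseval's identity and Fatou's Lemma give
\begin{equation}\label{pars}
 \norm{\tau_af-f}^2=2\sum_k\abs{c_k}^2(1-\cos2\pi ka),\qquad\liminf_{a\to0}\frac{\norm{\tau_af-f}^2}{a^2}\ge4\pi^2V(\infty).
\end{equation}

2.) We prove sufficiency in (a), and (b). Let $\omega$ be regularly varying with index $2H>0$. By \eqref{incr} and the triangle inequality, $\omega(2a)\le(4+o(1))\omega(a)$, so $H\le1$. Take positive $\eps_n\to0$ with $n\omega(\eps_n)\to c\in(0,\infty)$. Such sequences exist by continuity. As the index is positive, the Uniform Convergence Theorem (\cite[Theorem 1.5.2]{BGT}) gives $n\omega(\lambda\eps_n)\to c\lambda^{2H}$ uniformly for $\lambda$ in bounded subsets of $[0,\infty)$. This implies \eqref{R} and, together with \eqref{incr},
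\begin{equation}\label{cov}
 \int_0^1\big\|\Psi_n^h(t)-\Psi_n^{h'}(t)\big\|_w^2dt\to c\int_0^1\abs{(h-h')t/T^2}^{2H}dt=c\kappa^2\abs{h-h'}^{2H}.
\end{equation}
Note that $\Psi_n^0=0$. By Lemmas \ref{average} and \ref{dilation}(a), $\eps_n/n$ is a local scale with
\begin{equation}\label{nu}
 \nu_h=\cN\big(-\tfrac12c\kappa^2\abs h^{2H},\,c\kappa^2\abs h^{2H}\big).
\end{equation}

Now let $c=1$ and suppose that (S2) fails. Then $n\eps_n^2\to0$ by \eqref{pars}. Each fixed Fourier coefficient of $\Psi_n^h(t)$ is $O(\sqrt n\eps_n)$, so this bounded sequence tends weakly to $0$ in $\L^2$. By dominated convergence,
\begin{equation}\label{orth}
 \int_0^1\inpro{\dot Sg}{\Psi_n^h(t)}_w\,dt\to0 .
\end{equation}
By \eqref{cov}, \eqref{orth} and polarization, the integrated inner products of the profiles $\dot Sg+\Psi_n^h$ converge to the covariances of the Gaussian field $g^\top Z+\kappa B^H(h)$. Lemma \ref{average}, applied to linear combinations of the corresponding $D_n$, and the Cram\'er-Wold device prove (b).

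3.) Conversely, let $\rho_n$ be a local scale, and put $\eps_n:=n\rho_n$. We first show that $\eps_n\to0$ and that \eqref{R} holds. For a bounded sequence $(h_n)$, let $D_n:=S_{(\theta,T+h_n\rho_n)}-S_{(\theta,T)}$, and let $\Lambda_n$ be the corresponding log-likelihood ratio. Then $(\Lambda_n)$ is tight. If $h_n\to0$, then $\Lambda_n\to0$ in probability, since $\nu_0$ is concentrated at $0$. Stochastic exponentials are supermartingales, so
\[
 \E\exp\big(\tfrac12\Lambda_n+\tfrac18I_n(D_n)\big)=\E\exp\big(\tfrac12M_n(D_n)-\tfrac18I_n(D_n)\big)\le1 .
\]
Hence $I_n(D_n)$ is tight. If $h_n\to0$, every limit $I\ge0$ in law satisfies $\E e^{I/8}\le1$, and thus $I_n(D_n)\to0$ in probability.

By Lemma \ref{average} there is a compact set $K$ with $\P(\eta_s\notin K)\le1/4$ for all $s$. On $K$, the eigenvalues of $q$ are at least some $c_0>0$. Markov's inequality, applied to $\int_0^n\abs{D_n(s)}^21_{\{\eta_s\notin K\}}ds$, gives
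\[
 \P\Big(I_n(D_n)\ge\frac{c_0}2\norm{D_n}_n^2\Big)\ge\frac12 .
\]
So $\norm{D_n}_n$ is bounded for every bounded sequence $(h_n)$, and it tends to $0$ for every null sequence. Lemma \ref{dilation}(b) with $r=\rho_n$ and with $r=\lambda_n\rho_n$ now yields \eqref{R}. Since $m$ is nondecreasing and positive on $(0,\infty)$, we also get $\eps_n\to0$.

4.) Next we deduce regular variation. Let $\psi_n(a):=n\omega(a\eps_n)$ for $a\ge0$. Then $\psi_n(0)=0$ and
\[
 \big|\sqrt{\psi_n(a)}-\sqrt{\psi_n(a')}\big|^2\le Cn\,m(\abs{a-a'}\eps_n).
\]
By \eqref{R} and the Arzel\`a-Ascoli Theorem, $(\psi_n)$ is relatively compact for locally uniform convergence. Let $\psi$ be a limit point. Lemmas \ref{average} and \ref{dilation}(a) and \eqref{incr} show that
\[
 \nu_h=\cN\big(-\tfrac12v(h),v(h)\big),\qquad v(h)=\int_0^1\psi(\abs ht/T^2)\,dt .
\]
Thus the $\nu_h$ determine the primitive of $\psi$. It follows that the whole sequence $\psi_n$ converges locally uniformly to a continuous function $\psi\not\equiv0$ with $\psi(0)=0$.

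We continue with the usual sequential argument (cf.\ \cite[Section 1.9]{BGT}). Suppose that $\eps_{n+1}/\eps_n\not\to1$. Then this ratio or its inverse has a limit point $\lambda\in[0,1)$. From $\psi_{n+1}(a)=\frac{n+1}n\psi_n(a\eps_{n+1}/\eps_n)$ we get $\psi(a)=\psi(\lambda a)$ for all $a$. Iteration gives $\psi\equiv0$, a contradiction. So $\eps_{n+1}/\eps_n\to1$.

Fix $a_0$ with $\psi(a_0)>0$. For $a>0$ let $n(a)$ be the first $n$ with $a_0\eps_n\le a$. As $a\downarrow0$, we have $n(a)\to\infty$ and $a/\eps_{n(a)}\to a_0$. Therefore
\[
 \frac{\omega(\lambda a)}{\omega(a)}=\frac{\psi_{n(a)}(\lambda a/\eps_{n(a)})}{\psi_{n(a)}(a/\eps_{n(a)})}\to\frac{\psi(\lambda a_0)}{\psi(a_0)}\qquad\text{for all }\lambda>0 .
\]
The limit is continuous and multiplicative in $\lambda$, and it equals $1$ at $\lambda=1$. So it is a power $\lambda^{2H}$, and $\psi(0)=0$ forces $H>0$. In particular $n\omega(\eps_n)\to\psi(1)\in(0,\infty)$. This completes (a).

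5.) We show that $\omega$ is regularly varying with index $2$ if and only if $V$ is slowly varying. The former property is equivalent to
\begin{equation}\label{linear}
 \norm{\tau_{\lambda a}f-f-\lambda(\tau_af-f)}_w=o\big(\norm{\tau_af-f}_w\big)\quad\text{as }a\downarrow0,\text{ for every }\lambda>1 .
\end{equation}
Indeed, \eqref{linear} gives $\omega(\lambda a)/\omega(a)\to\lambda^2$ by the triangle inequality. Conversely, by polarization and \eqref{incr}, the square of the left hand side is
\[
 \omega(\lambda a)+\lambda^2\omega(a)-\lambda\big[\omega(\lambda a)+\omega(a)-(1+o(1))\,\omega((\lambda-1)a)\big],
\]
which is $o(\omega(a))$ if the index is $2$. The same equivalence holds with the identity matrix in place of $w$, and \eqref{linear} is not affected by passing to an equivalent norm. So we may replace $\omega(a)$ by $\norm{\tau_af-f}^2$.

By \eqref{pars}, this is a constant multiple of $1-\chi(2\pi a)$, where $\chi$ is the characteristic function of the symmetric law with weights proportional to $\abs{c_k}^2$, $k\ne0$. For a non-degenerate symmetric law, $1-\chi$ is regularly varying at $0$ with index $2$ if and only if the truncated second moment is slowly varying. Both conditions describe the domain of attraction of the normal law, see \cite[Section XVII.5]{Fel} and \cite[Section 2.6]{IL}. Here the truncated second moment is proportional to $V$.

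6.) We prove (c). Suppose that LAN holds with some norming $\delta_n$ and some matrix $F$. Let $e$ be the last unit vector of $\R^{d+1}$ and $\rho_n:=|F^{1/2}\delta_n^{-1}e|^{-1}$, which tends to $0$. For $h_n\to h$, the vectors $z_n:=h_n\rho_n\delta_n^{-1}e$ are bounded and satisfy $\delta_nz_n=h_n\rho_ne$ and $z_n^\top Fz_n=h_n^2$. So $\rho_n$ is a local scale with $\nu_h=\cN(-h^2/2,h^2)$. By (a) and \eqref{nu} we have $H=1$, and by step 5.) $V$ is slowly varying. If $\delta_n=\delta_n^\circ$, then $n^{-3/2}$ is a local scale. Hence $n\omega(n^{-1/2})$ is bounded, and so is $V$ by \eqref{pars}.

If $V$ is bounded, LAN with norming $\delta_n^\circ$ is Theorem \ref{LAN}. If $V$ is slowly varying and unbounded, step 2.) applies with $H=1$. Let $u_n^*$ be the matrix function with the columns $n^{-1/2}\dot S_i(\cdot/T)$, $i\le d$, and $S_{(\theta,T+\eps_n/n)}-S_{(\theta,T)}$. For $z_n\to(g,h)$, the remainder $D_n-u_n^*z_n$ has the profile $\Psi_n^h-h\Psi_n^1$. By \eqref{cov} and polarization, $\int_0^1\inpro{\Psi_n^h}{\Psi_n^{h'}}_wdt\to\kappa^2hh'$, so that $\int_0^1\|\Psi_n^h-h\Psi_n^1\|_w^2dt\to0$. We now use \eqref{split} with $\delta_n^*$ and $u_n^*$ in place of $\delta_n^\circ$ and $u_n$. Lemma \ref{average} and \eqref{orth} give \eqref{lan} with the matrix $\diag(G,\kappa^2)$, where $\kappa^2=1/(3T^4)$.
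\end{proof}

For Theorem \ref{nonerg} no law of large numbers is available. We will instead imitate a change of periodicity by cutting a few very short pieces out of the signal, and show that the law of the information does not react to a cut. Under the conditions of (H4) on the coefficients, \eqref{sde} is well posed and Markovian for any locally square integrable signal $\zeta$ in place of $S_{(\theta,T)}$. This follows from the Lipschitz theory for $b_0=0$ and from Girsanov's Theorem in general. Let $\Q_x^\zeta$ be the law of the solution started at $x$, and $\Q^\zeta:=\Q^\zeta_{\xi_0}$. The next lemma uses coupling by change of measure, as in \cite{Wang}.

\begin{lem}\label{couple}
Assume (H4). There is a constant $C$, depending only on $b$ and $\sigma$, such that the following holds for all $\zeta$, $x$ and $y$.
\begin{itemize}
\item[(a)] Let $Y$ start at $x$ and solve the equation with signal $\zeta$ and an additional adapted drift $U$, where $\int_0^t\abs{U_s}^2ds\le r^2$. Then the law of $Y$ on $[0,t]$ is within $Cr$ of $\Q_x^\zeta$ in total variation.
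\item[(b)] $\|\Q_x^\zeta(\eta_1\in\cdot)-\Q_y^\zeta(\eta_1\in\cdot)\|_{TV}\le C\abs{x-y}^{1/4}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The Girsanov density that removes $U$ has mean $1$ and second moment at most $e^{Cr^2}$. So the distance is at most $\min\{2,(e^{Cr^2}-1)^{1/2}\}$.

(b) We may assume $r:=\abs{x-y}\in(0,1]$. By the Markov property it suffices to compare the laws at time $r$. By (a), omitting $b_0$ on $[0,r]$ costs at most $Cr^{1/2}$, so let $b=b_1$. Let $X$ be the solution started at $x$. On $[0,r)$, let $Y$ be the solution started at $y$ with the same Brownian motion and the additional drift $U_s:=(X_s-Y_s)/(r-s)$. The signal cancels in $X-Y$, and
\[
 dU_s=\frac{b(X_s)-b(Y_s)}{r-s}\,ds+\frac{\sigma(X_s)-\sigma(Y_s)}{r-s}\,dW_s,\qquad\abs{U_0}=1 .
\]
Both coefficients are bounded by $C\abs{U_s}$. Gronwall's Lemma gives $\E\abs{U_s}^2\le C$ for $s<r$, and thus $\E\int_0^r\abs{U_s}^2ds\le Cr$.

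Define $\tilde Y$ on $[0,r]$ like $Y$, but switch off the additional drift when $\int_0^s\abs U^2$ reaches $r^{1/2}$. By (a), the law of $\tilde Y$ is within $Cr^{1/4}$ of $\Q_y^\zeta$. Outside an event of probability at most $Cr^{1/2}$ there is no switch. In that case $\int_0^r|X_s-\tilde Y_s|^2(r-s)^{-2}ds<\infty$, and continuity forces $\tilde Y_r=X_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonerg}]
1.) If $q$ is bounded, then $I_n(\phi)$ and $\E[M_n(\phi)^2]$ are at most $C\norm\phi_n^2$. So (a) follows from \eqref{split}. Moreover, the $F_n$ take their values in a fixed compact set.

2.) Assume (H4). Fix $g\in\R^d$, $h<0$, $\ell\in\N$ and a bounded continuous function $\beta$ on the space of matrices. Put $f_n:=f+n^{-1/2}\dot Sg$, $\eps:=\abs h/(\ell T\sqrt n)$ and
\[
 \zeta_j(s):=f_n\Big(\frac{s+\eps\min\{j,\lfloor\ell s/n\rfloor\}}T\Big),\qquad j=0,\ldots,\ell-1 .
\]
On $[0,n]$ we have $\zeta_0=S_{(\theta,T)}+u_n\cdot(g,0)$. For fixed $a$, (S2) gives $\sqrt n(\tau_{a/\sqrt n}f_n-f)\to\dot Sg+af'$ in $\L^2$. Using this on each interval $[in/\ell,(i+1)n/\ell)$, we see that all $\|\zeta_j-S_{(\theta,T)}\|_n$ are bounded in $n$, and that
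\begin{equation}\label{stairs}
 \limsup_{n\to\infty}\big\|\zeta_{\ell-1}-S_{(\theta,T)}-u_n\cdot(g,h)\big\|_n\le\frac{\abs h\norm{f'}}{\ell T^2}.
\end{equation}
In particular, the densities of the $\Q^{\zeta_j}$ with respect to $\P$ on $\cF_n$ are bounded in $L^2(\P)$.

3.) Fix $1\le j<\ell$ and put $t:=jn/\ell$. We show that
\begin{equation}\label{cut}
 \Q^{\zeta_j}[\beta(F_n)]-\Q^{\zeta_{j-1}}[\beta(F_n)]\to0 .
\end{equation}
The two signals agree on $[0,t)$, and
\[
 \zeta_j(t+\cdot)=\zeta_{j-1}(t+\eps+\cdot)=:\zeta .
\]
For two paths $\eta$ and $y$ define
\[
 \Gamma_n(\eta,y):=\int_0^tu_n(s)^\top q(\eta_s)u_n(s)\,ds+\int_1^\infty u_n(t+r)^\top q(y_r)u_n(t+r)\,dr .
\]
We have $\int_t^{t+2}\abs{u_n}^2=O(1/n)$. Moreover, $u_n$ is bounded in $L^2(\R)$, and $u_n(\cdot-\eps)-u_n\to0$ in $L^2(\R)$ by continuity of translations in $\L^2$. As $q$ is bounded, both $\Gamma_n(\eta,\eta_{t+\cdot})$ and $\Gamma_n(\eta,\eta_{t+\eps+\cdot})$ equal $F_n+o(1)$, uniformly over all paths $\eta$.

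Let $K_n(\eta,x):=\int\beta(\Gamma_n(\eta,y))\,\Q_x^\zeta(dy)$, which depends on $\eta$ only up to time $t$. We use the Markov property at time $t$ under $\Q^{\zeta_j}$ and at time $t+\eps$ under $\Q^{\zeta_{j-1}}$. Since the two laws agree up to time $t$, we get
\begin{align*}
 \Q^{\zeta_j}[\beta(F_n)]&=\Q^{\zeta_{j-1}}[K_n(\eta,\eta_t)]+o(1),\\
 \Q^{\zeta_{j-1}}[\beta(F_n)]&=\Q^{\zeta_{j-1}}[K_n(\eta,\eta_{t+\eps})]+o(1).
\end{align*}
As $\Gamma_n$ depends on $y$ only from time $1$ on, Lemma \ref{couple}(b) gives
\[
 \abs{K_n(\eta,x)-K_n(\eta,x')}\le C\min\{1,\abs{x-x'}^{1/4}\}.
\]
It remains to show that $A_n:=\sup_{0\le r\le\eps}\abs{\eta_{t+r}-\eta_t}$ tends to $0$ in $\Q^{\zeta_{j-1}}$-probability. By the $L^2$-bound on the densities, we may do so under $\P$. There,
\[
 A_n\le\int_t^{t+\eps}\abs{f(s/T)}ds+\eps\big(\abs{b(\eta_t)}+C+CA_n\big)+\sup_{0\le r\le\eps}\Big|\int_t^{t+r}\sigma(\eta_s)dW_s\Big| .
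\]
Since $\eps=O(t^{-1/2})$, hypothesis (H4) yields $A_n\to0$ in probability. This proves \eqref{cut}.

4.) For the signal $S_{(\theta,T)}+u_nz$, the density with respect to $\P$ on $\cF_n$ is exactly $L_n(z):=\exp(z^\top\Delta_n-\frac12z^\top F_nz)$. We sum \eqref{cut} over $j$ and use \eqref{stairs} with Lemma \ref{couple}(a). This gives
\[
 \limsup_{n\to\infty}\big|\E\big[\beta(F_n)\big(L_n(g,h)-L_n(g,0)\big)\big]\big|\le C/\ell
\]
with $C$ independent of $\ell$. So the limit is $0$. The $L_n(z)$ are bounded in $L^2(\P)$. We can therefore pass to the limit along the subsequence and obtain \eqref{anc} for $h<0$.

5.) Write $L(g,h)=L(g,0)\exp(hY-\frac12h^2F_\infty^{d+1,d+1})$, where $Y$ is the last component of $\Delta_\infty-F_\infty\cdot(g,0)$. Consider the conditional law given $F_\infty$, reweighted by $L(g,0)/\E[L(g,0)|F_\infty]$. By step 4.), under this law $Y$ almost surely has the Laplace transform $\exp(\frac12h^2F_\infty^{d+1,d+1})$ at all negative rational $h$, and hence at all $h<0$. A Laplace transform that is finite on an open interval determines the law. So $Y$ is centred normal with variance $F_\infty^{d+1,d+1}$, and \eqref{anc} holds for all $h$. The case $g=0$ gives the conditional law of $\Delta_\infty^{d+1}$.

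If $f$ is not constant, $F_n^{d+1,d+1}$ is bounded away from zero for large $n$, because $\sigma$ is bounded. Every subsequential limit law of the self-normalized score is then $\cN(0,1)$.
\end{proof}

\begin{remark}
Theorem \ref{LAN} contains \cite[Theorem 2.3]{Ho1}. Our (S1) is the case $\tilde T=T$ of the differentiability assumed there, our (S2) follows from $f\in C^2$, and (H3) follows from the lower bound on $\sigma$. The hypotheses (S2), (S5), (S6) and (S7) of that paper are not needed. In \cite[Remark 2.6]{Ho1}, the H\"older condition and the lower bound on $\sigma$ are singled out as the means of handling two different periodicities in one integrand. Here this is done by \eqref{affine} and Lemma \ref{average}.

The laws depend on $\sigma$ only through $\sigma\sigma^\top$, and the proofs of Theorems \ref{LAN} and \ref{class} are unchanged if the state space is a closed subset of $\R^N$. Both theorems therefore apply to the degenerate systems of \cite[Theorem 2.3]{Ho2}, whose likelihood ratios have the form \eqref{llr} by formula (7) of that paper. Like \cite{Ho1} and \cite{Ho2}, we describe the local structure of the experiment and do not construct estimators.
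\end{remark}

\begin{example}
Assume (H1) - (H3), and let $\sigma$ be continuous.

1.) Let $S_\theta=\theta_1\phi(\cdot+\theta_2)$ with $\theta_1\ne0$ and a non-constant $\phi$ as in (S2), such as a triangular wave or a rectified sine. Here $\dot S_2=f'$, so the linear independence condition of \cite{Ho1} and \cite{Ho2} fails even for smooth $\phi$. However, $\phi$ and $\phi'$ are nonzero and orthogonal in $\L^2$. Theorem \ref{LAN} thus gives LAN jointly in amplitude, phase and periodicity.

2.) Let $f$ be Lipschitz between finitely many jumps of sizes $y_i$ at the points $r_i\in[0,1)$. Then $\omega(a)\sim a\sum_iy_i^\top w(r_i)y_i$. So $H=1/2$, and $n^{-2}$ is a local scale. Theorem \ref{class}(b) recovers \cite[Theorem 1.2]{HK3} and extends it to unknown shape parameters satisfying (S1), such as the jump sizes.

3.) Let $N=1$ and $f(u)=\abs{\sin\pi u}^\alpha$. For $0<\abs\alpha<1/2$, the substitution $u=ax$ gives
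\[
 \omega(a)\sim w(0)\,\pi^{2\alpha}a^{2\alpha+1}\int_\R\big(\abs{x+1}^\alpha-\abs x^\alpha\big)^2dx .
\]
So $H=\alpha+1/2$, and $n^{-1-1/(2\alpha+1)}$ is a local scale. For $\alpha=1/2$ we have $f'(u)^2\sim\pi/(4\abs u)$ as $u\to0$, and $\omega(a)\sim\frac\pi2w(0)a^2\log(1/a)$. In this case (S2) fails, but LAN holds with the rate $(n^3\log n)^{-1/2}$ for the periodicity.

4.) Let $N=1$ and $f(u)=\sum_{j\ge1}k_j^{-1/2}\cos(2\pi k_ju)$ with $k_j=2^{j!}$. Then $\norm{\tau_af-f}^2=2\sum_jk_j^{-1}\sin^2(\pi k_ja)$. This is at least $4a$ at $a=1/(2k_j)$, and at most $Ca^{2-2/(j+1)}$ at $a=k_{j+1}^{-1/2}$. Hence $\log\omega(a)/\log a$ has no limit, and $\omega$ is not regularly varying. This continuous signal has no local scale at all.
\end{example}

\begin{example}\label{counter}
Without recurrence, mixed normality can fail for the shape. Let $N=d=1$, $b\equiv0$, $S_\theta(u)=\theta+\sin2\pi u$ and $(\theta,T)=(0,1)$. Let $\sigma$ be Lipschitz and nondecreasing, equal to $1$ on $(-\infty,-1]$ and to $2$ on $[1,\infty)$. Then (H4) holds, and $F_n^{1,1}=n^{-1}\int_0^n\sigma^{-2}(\eta_s)ds$.

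Under the shape parameter $g/\sqrt n$, the process $\eta_s-gs/\sqrt n$ is the sum of a bounded function and a martingale with bracket at most $4s$. By Doob's inequality, this martingale stays in $[-4\sqrt n,4\sqrt n]$ up to time $n$ with probability at least $3/4$. On that event, for $g=\pm20$ and large $n$, we have $\pm\eta_s>1$ throughout $[n/4,n]$. With probability at least $3/4$ we therefore have
\[
 F_n^{1,1}\le\tfrac7{16}\quad\text{if }g=20,\qquad F_n^{1,1}\ge\tfrac34\quad\text{if }g=-20 .
\]
The limit law of the information thus depends on $g$, and the joint experiment with norming $\delta_n^\circ$ is not LAMN along any subsequence. The same two events separate the values of $F_n^{2,2}$, so by contiguity every limit $F_\infty^{2,2}$ is random. By Theorem \ref{nonerg}, the score for the periodicity is nevertheless mixed normal in the limit.
\end{example}

\end{document}
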